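# Wyner-Ziv Coding Based on Dual Lattices: Good Lattices Need Not Have Good Duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested lattice code reaches the Wyner-Ziv limit when its lattices are good for quantization and for channel coding. This paper asks whether such goodness passes to the dual lattices. We construct lattices that are good in both senses and whose duals are good in neither. Under the high-resolution distortion formula, the duals miss the Wyner-Ziv limit by more than 0.34 dB. The failure is always bounded. If a sequence of lattices is good for coding, its duals have normalized second moment asymptotically below $1/(4\pi)$, and their channel-coding distortion vanishes at a back-off of 3.36 dB. The worst-case back-off is exactly $\kappa/e^2$, where $\kappa$ is the best constant in an entropy inequality between a lattice and its dual. We prove $8\le\kappa\le16$. The same constant governs nested pairs that must be decodable together with their dual pairs. In particular, the best rate of ideal Gottesman-Kitaev-Preskill codes under Gaussian displacements of variance $\sigma^2$ is exactly $\ln(1/(e\sigma^2))$ for $\sigma^2\le1/4$, yet stays positive slightly beyond $\sigma^2=1/e$.

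**Index Terms.** Dual lattices, lattice quantization, nested lattices, theta series, transference, Wyner-Ziv coding.

## I. Introduction

When a sensor reports to a receiver that holds a correlated measurement, the least possible distortion is given by the Wyner-Ziv limit [1]. In the quadratic Gaussian case, nested lattices attain this limit in high dimensions [2]. Their distortion at high resolution has two components, one from quantization and one from channel coding [3]. Ling, Gao and Belfiore [4] bounded the second by the derivative of the theta series and proposed this derivative as a design criterion. They evaluated it mainly for self-dual lattices, and they observed that $D_3$ and its dual perform differently.

This raises a basic question: if a lattice is good, is its dual good? There are reasons to expect so. The theta series of a lattice determines that of its dual. Random lattices are good [5], [6], and the dual of a Haar-random lattice is Haar-random. Conway and Sloane [7] conjectured that the best lattice quantizer is dual to the densest lattice packing, and Forney [8] discussed this duality between coding and quantizing. Agrell and Eriksson [9] found numerical evidence against the exact conjecture in dimensions 9 and 10. To our knowledge, the asymptotic question has remained unanswered.

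The known general tools lose constant factors. They include Banaszczyk's transference theorems [10], the comparison of decoding error with the theta series in [11], and the Fourier argument of Regev [12]. The theta-series bound of [4] cannot decide the question either, since it is exponentially large within 1.68 dB of the limit.

In this paper, we compare a lattice with its dual through the entropy of Gaussian noise modulo the lattice. There are three contributions.

First, goodness is not preserved. Some lattices that are good for both coding and quantization have duals whose two distortion components both stay away from the optimum (Theorem 4).

Second, the loss is bounded. We prove a transference inequality between the equivocation of any lattice and the capacity modulo its dual (Corollary 1). Its best constant $\kappa$ lies in $[8,16]$. If lattices are good for coding, their duals are asymptotically better quantizers than $\mathbb Z^n$, and the worst-case channel-coding loss of the duals is exactly $\kappa/e^2$ (Theorems 2 and 4).

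Third, we find the largest rate at which a nested pair and its dual pair are both decodable, for all noise levels up to a threshold set by $\kappa$ (Theorem 5). This is the best rate of Gottesman-Kitaev-Preskill (GKP) quantum codes [13] with ideal syndrome measurement. The benchmark there is the Holevo-Werner rate $\ln(1/(e\sigma^2))$ [14]. GKP codes are known to achieve it [15], [16], while the general upper bounds that we know of are strictly larger [17]. We show that it is optimal among these codes for $\sigma^2\le1/4$ and suboptimal for $\sigma^2>1/\sqrt8$.

## II. Preliminaries

Logarithms are natural and lattices have full rank. Let $Z_t\in\mathbb R^n$ have density
$$f_t(z)=t^{-n/2}e^{-\pi\|z\|^2/t}.$$
Its variance per coordinate is $t/(2\pi)$, and its differential entropy is $\frac n2\ln(et)$. Writing KL for relative entropy,
$$E\,e^{2\pi\langle w,Z_t\rangle}=e^{\pi t\|w\|^2},\qquad \mathrm{KL}(Z_{xt}\|Z_t)=\tfrac n2(x-1-\ln x).\tag{1}$$

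### A. Lattices, dual lattices and goodness

A lattice $\Lambda\subset\mathbb R^n$ has nearest-point quantizer $Q_\Lambda$, Voronoi cell $\mathcal V(\Lambda)$, cell volume $V(\Lambda)$ and normalized second moment $G(\Lambda)\ge1/(2\pi e)$. Its dual is
$$\Lambda^*=\{w:\langle w,v\rangle\in\mathbb Z\text{ for all }v\in\Lambda\}.$$
We write $\Lambda^m$ for the orthogonal sum of $m$ copies of $\Lambda$, and set
$$P_e(\Lambda,t)=P(Z_t\notin\mathcal V(\Lambda)),\qquad D_C(\Lambda,t)=\tfrac1nE\|Q_\Lambda(Z_t)\|^2.$$

A sequence $\Lambda_n$ always consists of lattices of unit cell volume whose dimensions $n$ tend to infinity. It is *good for quantization* if $G(\Lambda_n)\to1/(2\pi e)$. It is *good for coding* if $P_e(\Lambda_n,t)\to0$ for every $t<1/e$, which is Poltyrev's limit [5].

We will twice use the following fact. Suppose the balls of radius $r$ around $\Lambda$ cover a fraction $1-\eta>1/2$ of space. The covered set $A\subset\mathbb R^n/\Lambda$ meets $x-A$ for every $x$, so the covering radius is at most $2r$. Hence
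$$nG(\Lambda)V(\Lambda)^{2/n}\le(1+3\eta)r^2.\tag{2}$$

### B. Encoding and decoding scheme

The source equals the side information plus independent Gaussian noise of variance $\sigma_Z^2$. The encoder quantizes to a fine lattice $\Lambda_F$ and sends the coset modulo a coarse lattice $\Lambda_C\subset\Lambda_F$. The decoder outputs the point of that coset nearest to the side information. The rate is $R=\frac1n\ln|\Lambda_F/\Lambda_C|$, and the Wyner-Ziv limit is $\sigma_Z^2e^{-2R}$.

Let $V(\Lambda)=1$, and take the similar pair $\Lambda_C=a\Lambda$, $\Lambda_F=a\Lambda/\beta$ with an integer $\beta\ge2$. The high-resolution formula of [3], [4] gives the distortion $a^2[G(\Lambda)/\beta^2+D_C(\Lambda,t)]$, where $t=2\pi\sigma_Z^2/a^2$. We divide by the Wyner-Ziv limit, optimize $a$, and define the *high-resolution gap* of a sequence as
$$\Gamma\{\Lambda_n\}=\lim_{\beta\to\infty}\limsup_{n\to\infty}\ \inf_{t>0}\frac{2\pi}t\left[G(\Lambda_n)+\beta^2D_C(\Lambda_n,t)\right].\tag{3}$$
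The sequence attains the limit if $\Gamma\le1$.

### C. Theta series and entropies

The theta series $\Theta_\Lambda(\tau)=\sum_{v\in\Lambda}e^{-\pi\tau\|v\|^2}$ satisfies Jacobi's formula
$$\Theta_{\Lambda^*}(\tau)=V(\Lambda)\,\tau^{-n/2}\,\Theta_\Lambda(1/\tau).\tag{4}$$
Integrals over $\mathbb R^n/\Lambda$ are taken against the uniform probability measure. The density of $Z_t\bmod\Lambda$ is then
$$p_t(x)=V(\Lambda)\sum_{v\in\Lambda}f_t(x+v)=\sum_{w\in\Lambda^*}e^{-\pi t\|w\|^2+2\pi i\langle w,x\rangle}.$$
Define
$$C_\Lambda(t)=\int p_t\ln p_t,\qquad H_\Lambda(t)=E\ln\sum_{v\in\Lambda}\frac{f_t(Z_t-v)}{f_t(Z_t)}.$$
The first is the capacity of the mod-$\Lambda$ channel [18], also called the KL flatness factor [19]. The second is the equivocation $H(Z_t\mid Z_t\bmod\Lambda)$. Both are nonnegative, smooth in $t$ and additive over orthogonal sums. Both are unchanged when $(\Lambda,t)$ is replaced by $(a\Lambda,a^2t)$. By their definitions,
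$$C_\Lambda(t)-H_\Lambda(t)=\ln V(\Lambda)-\tfrac n2\ln(et).\tag{5}$$

Since $\partial_tp_t=\nabla^2p_t/(4\pi)$ and $\nabla\ln p_t=-(2\pi/t)E[Z_t\mid Z_t\bmod\Lambda]$,
$$0\le-C_\Lambda'(t)=\frac1{4\pi}\int\frac{\|\nabla p_t\|^2}{p_t}\le\frac n{2t}.\tag{6}$$
Thus $C_\Lambda$ is nonincreasing and $H_\Lambda$ is nondecreasing. For $\Lambda'\subset\Lambda$, the chain rule gives
$$H_\Lambda(t)-H_{\Lambda'}(t)=H(Z_t\bmod\Lambda'\mid Z_t\bmod\Lambda)\in\big[0,\ln|\Lambda/\Lambda'|\big].\tag{7}$$

We also need the standard bounds
$$C_\Lambda(t)\le\ln\Theta_{\Lambda^*}(2t),\qquad P_e(\Lambda,t)\le H_\Lambda(t)\le\ln\Theta_\Lambda\Big(\frac1{4t}\Big).\tag{8}$$
The first is Jensen's inequality $\int p_t\ln p_t\le\ln\int p_t^2$. For the others, let $\mu$ be the posterior of $Z_t$ given its coset, and average
$$1-\max_z\mu(z)\le H(\mu)\le\ln\Big(\sum_z\sqrt{\mu(z)}\Big)^2.$$
On the right, use Jensen's inequality and $\int\sqrt{f_t(z)f_t(z+v)}\,dz=e^{-\pi\|v\|^2/(4t)}$.

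The next lemma connects these entropies to the two distortion components.

**Lemma 1.**

(a) For every $\tau>0$, $H_\Lambda(t)\le\ln\Theta_\Lambda(\tau)+\pi\tau nD_C(\Lambda,t)$.

(b) For every $\lambda>1$, $H_\Lambda(\lambda^2t)\ge\frac{\pi(\lambda-1)}{\lambda^2t}\,nD_C(\Lambda,t)$.

(c) If $V(\Lambda)=1$ and $t>s:=2\pi G(\Lambda)$, then $C_\Lambda(t)\le\frac s{t-s}\cdot\frac n2\ln(es)$.

(d) If $\Lambda_n$ is good for coding, then $D_C(\Lambda_n,t)\to0$ for $t<1/e$, and $C_{\Lambda_n}(1/e)=H_{\Lambda_n}(1/e)=o(n)$.

*Proof.* (a) The coset of $Z_t$ and the point $Q_\Lambda(Z_t)$ determine $Z_t$, so $H_\Lambda(t)\le H(Q_\Lambda(Z_t))$. Bound this by the cross-entropy with the distribution $e^{-\pi\tau\|v\|^2}/\Theta_\Lambda(\tau)$.

(b) We have
$$H_\Lambda(\lambda^2t)=E\ln\sum_{v\in\Lambda}\exp\frac{\pi(2\lambda\langle v,Z_t\rangle-\|v\|^2)}{\lambda^2t}.$$
Keep only the term $v=Q_\Lambda(Z_t)$, for which $2\langle v,Z_t\rangle\ge\|v\|^2$.

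(c) Let $U$ be uniform on $\mathcal V(\Lambda)$, so that $\mathrm{KL}(U\|Z_s)=\frac n2\ln(es)$. Talagrand's inequality [20] gives a coupling with $E\|U-Z_s\|^2\le(s/\pi)\mathrm{KL}(U\|Z_s)$. Add an independent $Z_{t-s}$ to both vectors. By convexity of relative entropy,
$$\mathrm{KL}(Z_t\|U+Z_{t-s})\le\frac\pi{t-s}E\|U-Z_s\|^2.$$
Reduction modulo $\Lambda$ does not increase the left side, and it makes $U+Z_{t-s}$ uniform.

(d) Fix $t<1/e$. Since $\|Q_\Lambda(z)\|\le2\|z\|$, Cauchy-Schwarz gives $D_C=O(\sqrt{P_e})\to0$. By symmetry of the Voronoi cell,
$$P(Z_t\in\mathcal V+v)\ge(1-P_e)e^{-\pi\|v\|^2/t}.$$
Summing over $v$ gives $\Theta_{\Lambda_n}(1/t)\le1/(1-P_e)$, so $H_{\Lambda_n}(t)=o(n)$ by (a). By (5) and (6),
$$H_{\Lambda_n}(1/e)=C_{\Lambda_n}(1/e)\le C_{\Lambda_n}(t)=o(n)-\tfrac n2\ln(et).$$
Let $t\uparrow1/e$. ∎

By (d), a sequence that is good in both senses has $\Gamma\le1$.

## III. New Analysis of Dual Lattices

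### A. A Bound on the Theta Series

The bounds (8) control entropies by theta series. To pass from a lattice to its dual, we need control in the opposite direction.

**Theorem 1 (Entropy Bound on the Theta Series).** *For every lattice $\Lambda\subset\mathbb R^n$ and all $t,\tau>0$,*
$$\ln\Theta_{\Lambda^*}(\tau)\le C_\Lambda(t)+\frac n2(x-1-\ln x),\qquad x=\frac{4t}\tau.\tag{9}$$

*Proof.* Consider the entire function
$$\theta_\tau(z)=\sum_{w\in\Lambda^*}e^{-\pi\tau\|w\|^2+2\pi w^Tz},\qquad z\in\mathbb C^n.$$
Completing the square shows that $\ln|\theta_\tau(z)|$ is bounded above by a quadratic function of $\|z\|$. The expectations below therefore exist.

Let $X,Y$ be independent copies of $Z_t$. The law of $X+iY$ is invariant under multiplication by complex numbers of modulus one. For each $z$, the function $\zeta\mapsto\ln|\theta_\tau(\zeta z)|$ is subharmonic. Averaging over $|\zeta|=1$ gives
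$$2\ln\Theta_{\Lambda^*}(\tau)=\ln|\theta_\tau(0)|^2\le E\ln|\theta_\tau(X+iY)|^2.\tag{10}$$

We now apply twice the Gibbs inequality
$$E_P\ln g\le\mathrm{KL}(P\|P')+\ln E_{P'}g,\qquad g\ge0.$$
For fixed $X$, the function $y\mapsto\theta_\tau(X+iy)$ is $\Lambda$-periodic. By Parseval's identity, its mean square over $\mathbb R^n/\Lambda$ is $\theta_{2\tau}(2X)$. Comparing $Y\bmod\Lambda$ with the uniform law gives
$$E\ln|\theta_\tau(X+iY)|^2\le C_\Lambda(t)+E\ln\theta_{2\tau}(2X).\tag{11}$$

The vector $2X$ has the law of $Z_{4t}$. By (1), $E\,\theta_{2\tau}(Z_\tau)=\Theta_{\Lambda^*}(\tau)$. Comparing $Z_{4t}$ with $Z_\tau$ gives
$$E\ln\theta_{2\tau}(2X)\le\tfrac n2(x-1-\ln x)+\ln\Theta_{\Lambda^*}(\tau).\tag{12}$$
Combine (10)–(12) and cancel one copy of $\ln\Theta_{\Lambda^*}(\tau)$. ∎

### B. The Transference Constant

**Corollary 1 (Transference).** *For every lattice and every $t>0$,*
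$$C_{\Lambda^*}\Big(\frac1{4t}\Big)\le\ln\Theta_\Lambda\Big(\frac1{2t}\Big)\le H_\Lambda(t)\le\ln\Theta_\Lambda\Big(\frac1{4t}\Big)\le C_{\Lambda^*}\Big(\frac1{16t}\Big).\tag{13}$$

*Proof.* The first and third inequalities are in (8). The second is (9) with $x=2$, rewritten by (4) and (5). The fourth is (9) for $\Lambda^*$ with $x=1$. ∎

**Remark 1.** The bound $C_{\Lambda^*}(1/(4t))\le H_\Lambda(t)$ is an entropic uncertainty relation of a known kind; compare [12], [21]. Our main tool is the reverse bound $H_\Lambda(t)\le C_{\Lambda^*}(1/(16t))$.

Let $\kappa$ be the least constant such that
$$H_L(t)\le C_{L^*}\Big(\frac1{\kappa t}\Big)$$
for all $t>0$ and all lattices $L$ of all dimensions. By scaling, continuity and monotonicity, for any fixed $s,t>0$,
$$H_L(t)\le C_{L^*}(s)\ \text{ for all }L\quad\Longleftrightarrow\quad st\le1/\kappa.\tag{14}$$

**Proposition 1.** $8\le\kappa\le16$.

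*Proof.* The upper bound is (13). For the lower bound, take $L=\sqrt d\,\mathbb Z$ and let $d\to\infty$. By (8),
$$H_L(t)\ge P\big(|Z_t|>\sqrt d/2\big)=e^{-\pi d/(4t)+o(d)},$$
$$C_{L^*}(s)\le\ln\Theta_L(2s)=e^{-2\pi sd+o(d)}.$$
If $st>1/8$, then $H_L(t)>C_{L^*}(s)$ for large $d$. ∎

Exact duality of goodness would require $\kappa\le e^2$. The counterexamples of Section IV all come from the strict inequality $8>e^2$.

### C. An Upper Bound on the Loss

**Theorem 2 (Duals of Good Lattices).** *Let $\Lambda_n$ be good for coding. Then:*

(a) *$D_C(\Lambda_n^*,t)\to0$ for every $t<e/\kappa$, and in particular for every $t<e/16$;*

(b) *$\limsup G(\Lambda_n^*)<1/(4\pi)<1/12$;*

(c) *$\Gamma\{\Lambda_n^*\}<\kappa/(2e)\le8/e$.*

*Proof.* We drop the index $n$. By (14) and Lemma 1(d),
$$H_{\Lambda^*}(e/\kappa)\le C_\Lambda(1/e)=o(n).$$
Lemma 1(b) gives (a). Part (c) follows from (a), (b) and (3). We prove (b) in three steps.

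*Step 1: the capacity of the dual.* Put $t=ex/16$ and $c(x)=C_{\Lambda^*}(t)/n$. By (4), (5) and (8),
$$C_{\Lambda^*}(t)\le\ln\Theta_{\Lambda^*}\Big(\frac1{4t}\Big)-\frac n2\ln(et),\qquad C_{\Lambda^*}(t)\le\ln\Theta_{\Lambda^*}\Big(\frac1{2t}\Big)-\frac n2\ln(2t).$$
Apply Theorem 1 at noise level $1/e$, where $C_\Lambda=o(n)$. This gives, respectively,
$$c(x)\le\frac x2-\frac32+\ln\frac4x+o(1),\qquad c(x)\le\frac x4-1+\ln\frac4x+o(1).$$
Use the first bound at $x=1$ and $x=3/2$, and the second at $x=3$. For large $n$,
$$c(1)\le0.3863,\qquad c(3/2)\le0.2309,\qquad c(3)\le0.0377.\tag{15}$$

*Step 2: the distance from a Gaussian point to the dual.* Let $d(y)$ be the distance from $y$ to $\Lambda^*$, and let $m(t)=E\,d(Z_t)^2$. Let $p_t$ now denote the density modulo $\Lambda^*$. Integration by parts, $\|\nabla d\|\le1$ and (6) give
$$m'(t)=-\frac1{2\pi}\int d\,\langle\nabla d,\nabla p_t\rangle\le\sqrt{-m(t)\,C_{\Lambda^*}'(t)/\pi}.$$
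Define $\rho(x)\ge0$ by $m(ex/16)=\frac{ne}{32\pi}\rho(x)^2$. Then $\rho(1)\le1$, since $d(y)\le\|y\|$. For every $\omega>0$,
$$\rho'\le\sqrt{-c'/2}\le-\omega c'+\frac1{8\omega}.$$
Take $\omega=5/8$ on $[1,3/2]$, $\omega=1$ on $[3/2,3]$ and $\omega=9/5$ on $[3,4]$. Using $c(4)\ge0$ and (15),
$$\rho(4)\le1+\tfrac58c(1)+\tfrac38c(3/2)+\tfrac45c(3)+\tfrac1{10}+\tfrac3{16}+\tfrac5{72}<1.7152.$$
Now $\sqrt{8/e}>1.7155$, and $\rho'\le1/(2\sqrt x)$ by (6). Hence there is a fixed $T>e/4$ with
$$\limsup m(T)/n<1/(4\pi).\tag{16}$$

*Step 3: from a Gaussian point to a uniform point.* This step uses the Fourier idea of [12]. Let $s=1/(4T)<1/e$ and $\psi=\sqrt{f_s}$. Its Fourier transform satisfies $|\hat\psi|^2=f_T$. Let $\phi$ be the restriction of $\psi$ to $\mathcal V(\Lambda)$, normalized in $L^2$. Since $P_e(\Lambda,s)\to0$,
$$\big\||\hat\phi|^2-f_T\big\|_1\le2\|\phi-\psi\|_2\to0.$$
The $\Lambda$-translates of $\phi$ are orthonormal. So the Fourier transform of the density $|\hat\phi|^2$ vanishes on $\Lambda\setminus\{0\}$, and this density is uniform modulo $\Lambda^*$. Thus $Z_T\bmod\Lambda^*$ is within $o(1)$ of uniform in total variation.

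By the Gaussian Poincaré inequality, $d(Z_T)$ has variance at most $T/(2\pi)$. The balls of radius $\sqrt{m(T)}+n^{1/4}$ around $\Lambda^*$ therefore cover a fraction $1-o(1)$ of space. Now (2) and (16) give (b). ∎

**Remark 2.** In (a), the mean-square criterion $D_C$ of [3], [4] cannot be replaced by $P_e$. Appending one coordinate with spacing $\ln n$ and rescaling preserves goodness, but puts a very short vector into the dual. The failure constructed next is of a different kind: it produces an equivocation proportional to $n$.

## IV. Code Design

### A. Good Lattices from an Arbitrary Lattice

We show that a discrepancy between $H_L$ and $C_{L^*}$, for any one lattice $L$, is inherited by a sequence of good lattices. We first thin $(L^*)^m$ just enough to make it decodable, and then refill it at random. Each step is a standard averaging argument in the manner of [6], [22]. The point is that the index of the second step controls the dual.

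**Theorem 3 (Thinning and Refilling).** *Let $L$ be any lattice of dimension $k$. There is a sequence $\Lambda_n$, with $n=mk$ and $m=1,2,\ldots$, that is good for coding and for quantization and satisfies*
$$\liminf\frac1nH_{\Lambda_n^*}(t)\ge\frac1k\big[H_L(t)-C_{L^*}(1/e)\big]\quad\text{for every }t>0.\tag{17}$$

*Proof.* Fix $\delta>0$. Put $M=(L^*)^m$ and $h=H_{L^*}(1/e)$.

*Step 1: thinning.* Given $Z_{1/e}\bmod M$, call a point of this coset a candidate if its norm is at most $n$ and its posterior probability is at least $e^{-mh-\delta n/2}$. There are at most $e^{mh+\delta n/2}$ candidates. By the law of large numbers, $Z_{1/e}$ is a candidate with probability $1-o(1)$.

Choose a prime $q\in[n^2,2n^2]$ and set $r=\lceil(mh+\delta n)/\ln q\rceil$. Let $\Lambda^{(0)}$ be the kernel of a uniformly random homomorphism $M\to\mathbb F_q^r$. Since $r=o(n)$, this map is onto with probability $1-o(1)$.

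For large $n$, the difference of two distinct candidates is too short to lie in $qM$. It therefore lies in $\Lambda^{(0)}$ with probability $q^{-r}$. By the union bound, $Z_{1/e}$ can be recovered from its coset modulo $\Lambda^{(0)}$ with probability $1-o(1)$. Nearest-point decoding is the optimal rule for this task. We may thus fix $\Lambda^{(0)}$ with $qM\subset\Lambda^{(0)}\subset M$ and
$$P_e(\Lambda^{(0)},1/e)\to0.\tag{18}$$
By (5), its cell volume $V_0=q^rV(M)$ satisfies
$$\ln V_0=mC_{L^*}(1/e)+\delta n+O(\ln n).\tag{19}$$

*Step 2: refilling.* Choose a prime $p\in[V_0e^{\delta n},2V_0e^{\delta n}]$. Let $u$ be uniform on the group $p^{-1}\Lambda^{(0)}/\Lambda^{(0)}\cong\mathbb F_p^n$, and set
$$\Lambda^{(1)}=\Lambda^{(0)}+\mathbb Zu.$$
Unless $u=0$, its cell volume lies in $[\frac12e^{-\delta n},e^{-\delta n}]$.

The covering radius of $\Lambda^{(0)}\supset qM$ is at most polynomial in $n$, while $p$ is exponential. So the grid $p^{-1}\Lambda^{(0)}$ has covering radius at most 1 for large $n$. Let $B(a)$ be the centered ball of radius $e^a\sqrt{n/(2\pi e)}$. Its volume is at most $e^{an}$.

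*Step 3: coding.* Put $t_\delta=e^{-1-8\delta}$. By (18) and convexity of the Voronoi cell, $Z_{t_\delta}$ lies in $\mathcal V(\Lambda^{(0)})\cap B(-3\delta)$ with probability $1-o(1)$. At such a point $z$, an error requires a point of some $ju+\Lambda^{(0)}$, $1\le j<p$, to lie in $z+B(-3\delta)$.

For large $n$, this ball contains at most $p^n\,\mathrm{vol}\,B(-2\delta)/V_0$ grid points. Each belongs to a given $ju+\Lambda^{(0)}$ with probability $p^{-n}$. The error probability at $z$ is thus at most $pe^{-2\delta n}/V_0\le2e^{-\delta n}$. Therefore
$$E_u\,P_e(\Lambda^{(1)},t_\delta)\to0.$$

*Step 4: quantization.* Let $A=\mathcal V(\Lambda^{(0)})\cap B(\delta)$. With probability $1-o(1)$, the vector $Z_{1/e}$ lies in $A$ and satisfies $f_{1/e}(Z_{1/e})\le e^{\delta n/2}$. Hence $\mathrm{vol}\,A\ge\frac12e^{-\delta n/2}$ for large $n$. Round $A$ to the grid and reduce modulo $\Lambda^{(0)}$. The resulting set $A'\subset\mathbb F_p^n$ has density at least $\mathrm{vol}\,A/V_0$.

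Let $y$ be uniform modulo $\Lambda^{(0)}$, and let $y'$ be its rounding to the grid. The points $y'-ju$, $j\in\mathbb F_p$, are uniform and pairwise independent. The number of them in $A'$ has mean at least $\frac12e^{\delta n/2}$ and variance at most its mean. By Chebyshev's inequality, it is positive with probability $1-o(1)$. In that event,
$$\mathrm{dist}(y,\Lambda^{(1)})\le e^\delta\sqrt{n/(2\pi e)}+2.$$
By Markov's inequality and (2), some $u\ne0$ gives both
$$P_e(\Lambda^{(1)},t_\delta)\to0,\qquad 2\pi e\,G(\Lambda^{(1)})\le e^{4\delta}+o(1).$$

*Step 5: the dual.* The lattice $\Lambda^{(0)*}$ contains $M^*=L^m$. It also contains $\Lambda^{(1)*}$ with index $p$. Applying (7) twice and then (19), we obtain, for large $n$ and all $t$,
$$H_{\Lambda^{(1)*}}(t)\ge mH_L(t)-\ln p\ge m\big[H_L(t)-C_{L^*}(1/e)\big]-3\delta n.$$

Finally, expand $\Lambda^{(1)}$ to unit cell volume. This leaves $G$ unchanged and does not increase $P_e$. It shrinks the dual, so it does not decrease the equivocation of the dual. Letting $\delta\to0$ sufficiently slowly proves the theorem. ∎

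### B. Good Lattices with Bad Duals

**Theorem 4 (Failure of Duality).** *There is a sequence $\Lambda_n$, good for coding and for quantization, such that:*

(a) *for every $t_0>e/\kappa$, and in particular for every $t_0>e/8$,*
$$\liminf_n\ \inf_{t\ge t_0}D_C(\Lambda_n^*,t)/t>0;$$

(b) *$\liminf G(\Lambda_n^*)>1/(2\pi e)$;*

(c) *$\Gamma\{\Lambda_n\}\le1$, whereas $\Gamma\{\Lambda_n^*\}>\kappa/e^2\ge8/e^2$.*

*Since $e/8<1/e$, the duals are good neither for coding nor for quantization.*

*Proof.* Choose $t_i\downarrow e/\kappa$. By (14), there are lattices $L_i$ with $H_{L_i}(t_i)>C_{L_i^*}(1/e)$. Let $k_i$ be the dimension of $L_i$.

For large $N$, take from Theorem 3 the lattice built from $L_i$ in dimension $k_i\lfloor2^{-i}N/k_i\rfloor$. Form the orthogonal sum of these lattices over $i\le r$. Error probabilities are subadditive, and $G$ of the sum is the dimension-weighted average. The sum is therefore good in both senses for fixed $r$, and remains so if $r\to\infty$ slowly enough.

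Call this sequence $\Lambda=\Lambda_n$. By (17), additivity and monotonicity,
$$\liminf H_{\Lambda^*}(t)/n>0\quad\text{for every }t>e/\kappa.\tag{20}$$

(a) By (13) and Lemma 1(d), both $\ln\Theta_{\Lambda^*}(4/e)$ and $\ln\Theta_\Lambda(e/2)$ are $o(n)$. Lemma 1(a) with $\tau=4/e$ gives, uniformly in $t\ge t_0$,
$$\frac{4\pi}eD_C(\Lambda^*,t)\ge\frac{H_{\Lambda^*}(t_0)}n-o(1).$$
By (20), this settles the range $t\le e/2$. For $t\ge e/2$, use Lemma 1(a) with $\tau=1/t$, together with (4) and (5):
$$\frac n2\ln(et)\le H_{\Lambda^*}(t)\le\frac n2\ln t+\ln\Theta_\Lambda(e/2)+\frac{\pi n}tD_C(\Lambda^*,t).$$
Hence $2\pi D_C(\Lambda^*,t)/t\ge1-o(1)$ uniformly in this range.

(b) By (5) and (20), $\liminf C_{\Lambda^*}(1/e)/n>0$. By (6), the same holds at some fixed $t>1/e$. Lemma 1(c) then rules out $G(\Lambda^*)\to1/(2\pi e)$ along any subsequence.

(c) The first claim follows from goodness. For the duals, (a) shows that the infimum in (3) over $t\ge t_0$ grows like $\beta^2$. Hence $\Gamma\{\Lambda_n^*\}\ge2\pi\liminf G(\Lambda_n^*)/t_0$. Let $t_0\downarrow e/\kappa$ and use (b). ∎

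Theorems 2(a) and 4(a) match. The worst-case back-off from Poltyrev's limit needed to make $D_C$ vanish for the duals is exactly $\kappa/e^2$. This lies between 0.34 dB and 3.36 dB.

### C. Nested Pairs and Their Duals

A pair $\Lambda_C\subset\Lambda_F$ has a dual pair $\Lambda_F^*\subset\Lambda_C^*$ of the same rate. In this subsection the cell volumes are unrestricted.

Call a sequence of pairs of growing dimension *reliable at $t$* if $Z_t\bmod\Lambda_C$ can be recovered from $Z_t\bmod\Lambda_F$ with probability tending to one. Equivalently, the code $\Lambda_F/\Lambda_C$ is decodable on the mod-$\Lambda_C$ channel. Let $R^*(t)$ be the supremum of the limiting rates at which the pairs and their dual pairs can both be reliable at $t$.

**Theorem 5 (Rate of a Pair and Its Dual).**

(a) *$R^*(t)=\ln\frac1{et}$ for $0<t\le\kappa^{-1/2}$, and in particular for $t\le1/4$.*

(b) *$R^*(t)>\ln\frac1{et}$ for $t>\kappa^{-1/2}$, and in particular for $t>1/\sqrt8$.*

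(c) *$R^*(t)>0$ for some $t>1/e$.*

*Proof.* All entropies are taken at $t$. Put $\Delta(L)=H_L-C_{L^*}$. For a pair of rate $R$, identity (5) gives
$$nR-(H_{\Lambda_F}-H_{\Lambda_C})-(H_{\Lambda_C^*}-H_{\Lambda_F^*})=n\ln\frac1{et}+\Delta(\Lambda_C)+\Delta(\Lambda_F^*).\tag{21}$$

*Converse.* Suppose both error probabilities are at most $\varepsilon$. By (7) and Fano's inequality, each parenthesis on the left of (21) is at most $\ln2+\varepsilon nR$. If $t^2\le1/\kappa$, both $\Delta$ terms are nonpositive by (14). Thus
$$(1-2\varepsilon)R\le\ln\frac1{et}+\frac{2\ln2}n.$$

*Achievability.* We claim that every lattice $L$ of dimension $k$ gives
$$R^*(t)\ge\ln\frac1{et}+\frac{\Delta(L)}k.\tag{22}$$
We may assume that the right side is positive. For a prime $q$, put $a=H_{L/q}-H_L$ and $b=H_{L^*}-H_{qL^*}$. By (21),
$$I:=k\ln q-a-b=k\ln\frac1{et}+\Delta(L)+\Delta(qL^*).$$
By (8), $\Delta(qL^*)\to0$ as $q\to\infty$. Fix a large $q$ and $0<\delta<I/2$.

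In $(L/q)^m/L^m\cong\mathbb F_q^{mk}$, choose uniformly random subspaces $W_C\subset W_F$ with
$$\operatorname{codim}W_F=\Big\lceil\frac{m(a+\delta)}{\ln q}\Big\rceil,\qquad \dim W_C=\Big\lceil\frac{m(b+\delta)}{\ln q}\Big\rceil.$$
Let $\Lambda_C\subset\Lambda_F$ be their preimages. The rate tends to $(I-2\delta)/k$.

Given $Z_t\bmod(L/q)^m$, list the cosets of $L^m$ with posterior probability at least $e^{-m(a+\delta/2)}$. The list has at most $e^{m(a+\delta/2)}$ members. By (7) and the law of large numbers, it contains the true coset with probability $1-o(1)$. Each nonzero difference of two members lies in $W_F$ with probability at most $e^{-m(a+\delta)}$. So $Z_t\bmod\Lambda_F$ determines $Z_t\bmod L^m$, and hence $Z_t\bmod\Lambda_C$, with probability $1-o(1)$.

On the dual side, $\Lambda_C^*/(qL^*)^m$ is the annihilator of $W_C$. It is a uniformly random subspace of $(L^*)^m/(qL^*)^m$ of codimension $\dim W_C$. The same argument applies with $b$ in place of $a$. Some choice of the subspaces therefore makes both error probabilities vanish. Letting $\delta\to0$ and $q\to\infty$ proves (22).

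Expanding $L$ without bound gives $\Delta(L)\to0$ by (8), which completes (a). If $t^2>1/\kappa$, then (14) supplies an $L$ with $\Delta(L)>0$, which gives (b). This applies at $t=1/e$, where the right side of (22) is then positive. It is continuous in $t$, which gives (c). ∎

**Example 1 (GKP Codes).** Let $J$ be the standard symplectic matrix of order $2N$. A GKP code on $N$ modes is specified by a lattice $\mathcal L\subset J\mathcal L^*$ in $\mathbb R^{2N}$, and encodes $\ln V(\mathcal L)$ nats [13], [15]. With $\hbar=1$, Gaussian displacements of variance $\sigma^2$ per quadrature correspond to $t=\sigma^2$. Ideal syndrome measurement reveals $Z_t\bmod J\mathcal L^*$, and correction succeeds when $Z_t\bmod\mathcal L$ is identified.

The pair $\mathcal L\subset J\mathcal L^*$ has rate $\frac1N\ln V(\mathcal L)$, and its dual pair is a rotated copy of it. Conversely, any nested pair gives a code $\mathcal L=\Lambda_C\oplus\Lambda_F^*$ of the same rate, which succeeds when the pair and its dual are both decoded. The best rate per mode of these codes is therefore $R^*(\sigma^2)$.

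By Theorem 5, this rate equals $\ln(1/(e\sigma^2))$ for $\sigma^2\le1/4$. It is strictly larger for $\sigma^2>1/\sqrt8$, and is still positive at some $\sigma^2>1/e$.

**Remark 3.** The construction behind (22) is the usual concatenation with analog syndrome information [16], [23]. The new parts of Theorem 5 are the converse and the strict excess. The excess is analogous to the gain of degenerate qubit codes over the hashing bound [24].

## V. Conclusions

We have shown that lattices attaining the Wyner-Ziv limit can have duals that miss it in both distortion components. For lattices that are good for coding, the duals lose less than 1.34 dB in quantization, and their worst-case channel-coding loss is exactly $\kappa/e^2$. The same constant marks the noise level up to which $\ln(1/(et))$ is the best rate of a nested pair that is decodable together with its dual.

Three problems remain open. First, we have not determined $\kappa$ within $[8,16]$; we conjecture that $\kappa=8$. Second, the margins that our argument yields in Theorems 4(b) and 5(c) are very small, and their true sizes are unknown. Third, the counterexamples are random, and it would be useful to know which explicit families of good lattices have good duals.
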